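# Solve-the-Equation Selection of Full Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Affine equivariance, asymptotic efficiency, bandwidth matrix, fixed point iteration, kernel density estimation, oracle inequality.

## Abstract

The best known univariate plug-in selectors tie the pilot to the unknown bandwidth and solve the resulting equation. Wand and Jones (1994) found no counterpart for bandwidth matrices. We construct one for the Gaussian kernel in any fixed dimension $d$. It is a pair of affine equivariant matrix equations that involve no reference density. Repeated plug-in is a descent method for an explicit potential. For every sufficiently large sample in general position it converges to a solution from any start of negative potential.

With high probability, uniformly over all square integrable densities, the iteration inflates the integrated squared error of its starting matrix by at most a factor $1+o(1)$. The solution of least potential is within the same factor of the best matrix.

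For bounded densities with more than $4+d/4$ square integrable derivatives, and a suitable pilot order, there is asymptotically just one solution whose potential is negative and bounded away from zero. It estimates the MISE-optimal matrix at relative rate $n^{-1/2}$ with the least possible asymptotic variance. For bounded densities with a regularly varying, nondegenerate spectrum, such as product uniform or exponential densities, every such solution is asymptotically optimal.

## 1. Introduction

A multivariate kernel density estimator requires a bandwidth matrix, which fixes both the amount and the orientation of smoothing. A rule for choosing it should be stable when the density is smooth and should remain trustworthy when it is not. Plug-in rules are known for the first quality and cross-validation for the second. Loader (1999) discusses the conflict between them.

Wand and Jones (1994) carried the selector of Sheather and Jones (1991) over to $d$ dimensions, and recorded three difficulties.

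- The "solve the equation" form of the univariate rule did not extend to matrices.
- The chain of pilot estimates ended in a normal reference, which oversmoothed densities with separated modes.
- The asymptotic approximation to mean integrated squared error (MISE) limited the relative rate to $n^{-2/(d+4)}$. This is worse than cross-validation when $d>4$.

They also remarked that, even for $d=1$, no selector seemed to cope with every density shape.

Later work has addressed parts of this list. Chacón and Duong (2010) introduced unconstrained pilot matrices, with a normal reference and the rate $n^{-2/(d+6)}$. Wu and Tsai (2004), extending Chiu (1991, 1992), obtained efficient root-$n$ selectors of diagonal matrices for smooth densities. Wu, Hsu, Chen and Yu (2014) gave root-$n$ estimates of the vectors of functionals that arise in the unconstrained problem. Botev, Grotowski and Kroese (2010) removed the reference density through a scalar fixed point equation. Horová, Koláček and Vopatová (2013) supplemented a scalar equation with side conditions on the shape of the matrix. Kabgani and Lotfian (2026) weakened the smoothness assumptions behind the plug-in formula and left the matrix case open. Asymptotic optimality without smoothness is known for other kinds of selector when the density is bounded (Stone, 1984; Varet, Lacour, Massart and Rivoirard, 2019).

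Here we give one rule that removes all three difficulties. Its solution of least potential is also asymptotically optimal uniformly over all square integrable densities. The rule rests on three observations. First, a particular pilot proportional to the bandwidth matrix makes the asymptotic first order condition essentially exact. Second, this condition and a companion equation for a second pilot matrix form the gradient of one potential. Third, a plug-in step minimises a convex majorant of that potential.

Several ingredients are borrowed. Iterated plug-in goes back to Scott, Tapia and Thompson (1977); see also Engel, Herrmann and Gasser (1994). Jones, Marron and Park (1991) cancelled bias with a bandwidth-dependent pilot, and Jones and Kappenman (1992) linked such pilots to cross-validation. For a fixed second pilot our potential is a version of smoothed cross-validation (Hall, Marron and Park, 1992) and of Chiu's criterion. The penalty on that pilot is in the spirit of Laurent and Massart (2000). The contributions here are the coupled matrix system, the convergence of its iteration, and the guarantees that hold together for its solutions.

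Section 2 describes the error criteria and Section 3 the functional estimators. The equations and their solution are given in Section 4. Section 5 treats arbitrary and smooth densities, and Section 6 treats densities with jumps or kinks. Section 7 contains closing remarks.

## 2. Multivariate Kernel Estimators and Their Error

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, where $R(f)=\int f^2<\infty$. Let $\mathcal F$ be the set of positive definite $d\times d$ matrices, with determinant $|H|$ and operator norm $\|H\|$. Throughout, $K$ is the standard normal density and
$$\hat f(x;H)=n^{-1}\sum_iK_H(x-X_i),\qquad K_H(x)=|H|^{-1/2}K(H^{-1/2}x).$$
Put $\mathrm{ISE}(H)=\int\{\hat f(\cdot;H)-f\}^2$ and $\mathrm{MISE}(H)=E\,\mathrm{ISE}(H)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, the tuning constants and any parameters named in the statement being proved.

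Let $\varphi$ be the characteristic function of $f$ and define
$$\mu(dt)=(2\pi)^{-d}|\varphi(t)|^2dt,\qquad v(H)=n^{-1}|H|^{-1/2},\qquad \gamma(q)=2e^{-q/2}-e^{-q}.$$
The measure $\mu$ has total mass $R(f)$ and density at most 1. For a function $w$ on $[0,\infty)$ we write $w_H(t)=w(t^THt)$ and $w'_H(t)=w'(t^THt)$. Parseval's identity gives
$$\mathrm{MISE}(H)=M(H)-n^{-1}\!\int e^{-t^THt}d\mu,\qquad M(H)=R(K)v(H)+\int(1-\gamma_H)\,d\mu. \tag{2.1}$$
Note that $1-\gamma(q)=(1-e^{-q/2})^2\asymp\min(1,q^2)$. Splitting $\mu$ according to whether $t^THt\le n^{-2/(d+4)}$ shows that, for every $f$ and $H$,
$$R(f)\lesssim n^{4/(d+4)}M(H). \tag{2.2}$$
Hence $\mathrm{MISE}(H)=M(H)\{1+O(n^{-d/(d+4)})\}$ uniformly in $f$ and $H$.

Plug-in rules start from $\mathrm{AMISE}(H)=R(K)v(H)+\frac14\int(t^THt)^2d\mu$. This depends on $f$ through the functionals $\psi_{\mathbf m}=\int f^{(\mathbf m)}f=\int t^{\mathbf m}d\mu$, $|\mathbf m|=4$. Its minimiser satisfies
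$$R(K)v(H)H^{-1}=\int(t^THt)\,tt^T\,d\mu. \tag{2.3}$$
Now put
$$\chi(q)=-2\gamma'(q)/q=\int_1^2e^{-uq/2}du.$$
The equation $\nabla M(H)=0$ is (2.3) with $\chi_H\,d\mu$ in place of $d\mu$. Since $\chi_H$ is the Fourier transform of the normal mixture $N_H=\int_1^2K_{uH}\,du$, smoothing the functionals with the pilot $N_H$ cancels the difference between AMISE and $M$ exactly. This needs no derivatives of $f$, but it does need a pilot that depends on $H$.

## 3. Kernel Estimation of Spectral Functionals

An unbiased estimator of $\mu$ is the signed measure
$$\hat\mu(dt)=\frac{(2\pi)^{-d}}{n(n-1)}\sum_{i\ne j}\cos\{t^T(X_i-X_j)\}\,dt.$$
Let $m$ be real, even, bounded and integrable, with inverse Fourier transform $W$. Then $\int m\,d\hat\mu$ is the average of $W(X_i-X_j)$ over $i\neq j$. Its Hoeffding decomposition is
$$\int m\,d\hat\mu=\int m\,d\mu+2(P_n-P)u_m+U(m). \tag{3.1}$$
Here $u_m=W*f$, $P_n$ is the empirical distribution, $P$ is the true one, and $U(m)$ is completely degenerate. We have
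$$\|u_m\|_2^2=\int m^2d\mu,\qquad \|u_m\|_\infty\le\int|m\varphi|\,dt\lesssim\Big(\int|m|\,dt\int|m|\,d\mu\Big)^{1/2}. \tag{3.2}$$

Put $\Lambda=\log^3n$. An event holds *with high probability* if it fails with probability at most $C\exp(-c\log^2n)$. By Bernstein's inequality, any given collection of at most $n^C$ functions $u$ satisfies, with high probability,
$$|(P_n-P)u|\lesssim\Lambda\Big\{\Big(n^{-1}\!\int u^2f\Big)^{1/2}+n^{-1}\|u\|_\infty\Big\}. \tag{3.3}$$
Let $\|m\|_*$ denote the total variation of the measure whose Fourier transform is $m$. This norm is submultiplicative and is unchanged by invertible linear substitutions.

**Lemma 1.** *With high probability, for all $B\in\mathcal F$ and all $m$,*
$$|U(m)|\lesssim\Lambda\,\|m\,e^{t^TBt/2}\|_*\,\big[\{R(f)v(B)/n\}^{1/2}+n^{-1/2}v(B)\big].$$

*Proof.* We use the following inequality of Major (2006). Consider a countable class of completely degenerate kernels $k$ of two variables, bounded by 1, with second moments at most $\sigma^2\le1$. Suppose its $L^2$ covering numbers under every probability measure are at most $D\epsilon^{-D}$. Then
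$$P\Big\{\sup_k\Big|n^{-1}\sum_{i\ne j}k(X_i,X_j)\Big|\ge\sigma x\Big\}\le Ce^{-cx}\quad\text{for }C\log(2/\sigma)\le x\le n\sigma^2,$$
where $c$ and $C$ depend only on $D$.

Apply this to the symmetrised degenerate parts of $\frac14 1\{x-x'\in E\}$, where $E$ ranges over closed ellipsoids with arbitrary centre. Ellipsoids form a Vapnik–Chervonenkis class. The covering property is preserved by sums and by integrating out a variable (Nolan and Pollard, 1987), and a countable subclass is pointwise dense.

The density of $X_1-X_2$ is at most $R(f)$. Take $x=\log^2n$ and let $\sigma$ run through dyadic values between $n^{-1/2}\log n$ and 1. With high probability, for every $E$, the degenerate part of the average of $1\{X_i-X_j\in E\}$ is then
$$\lesssim n^{-1}\Lambda\big[\{R(f)\operatorname{vol}E\}^{1/2}+n^{-1/2}\big].$$
A translate of $|B|^{1/2}K_B$ is a mixture of indicators of ellipsoids of volume proportional to $\rho^d|B|^{1/2}$, with weight proportional to $\rho e^{-\rho^2/2}d\rho$. This gives the bound for all translates of $K_B$. Finally, $W$ is the convolution of $K_B$ with a measure of total variation $\|m\,e^{t^TBt/2}\|_*$. ∎

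The pilot $N_H$ alone leaves $U$ too large for root-$n$ accuracy, so we add a second pilot. Fix a real number $r>4+d/4$ and let $L$ be the kernel with Fourier transform $\ell(|t|^2)$, where
$$\ell(q)=\Gamma(r)^{-1}\int_{q/2}^\infty u^{r-1}e^{-u}du.$$
Then $0<\ell\le1$ and $1-\ell(q)\asymp\min(1,q^r)$. For integer $r$, $L$ is the Gaussian-based kernel of order $2r$ (Wand and Schucany, 1990).

If $p$ is a polynomial and $w$ is $\gamma$, $\chi$, $\ell$ or one of their first two derivatives, then
$$\|p(t)\,w(|t|^2)\,e^{|t|^2/8}\|_*<\infty. \tag{3.4}$$
Indeed, away from the origin this function is smooth and decays rapidly with all its derivatives. Near the origin it is a smooth function plus a smooth multiple of a positive power of $|t|$.

## 4. A Solve-the-Equation Selection Strategy

Put $\delta=n^{-a}$, where
$$\max\Big\{0,\frac{d+8-2r}{4r-8}\Big\}<a<\frac d{4r+d}. \tag{4.1}$$
The interval is nonempty because $r>4+d/4$. For bivariate data one may take $r=5$ and $0<a<1/11$. We propose to solve, for $(H,A)\in\mathcal F^2$,
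$$R(K)v(H)H^{-1}=\int(t^THt)\,tt^T\,\chi_H\,\ell_A\,d\hat\mu, \tag{4.2}$$
$$\delta\,v(A)A^{-1}=\frac1{2^{r-1}\Gamma(r)}\int(t^TAt)^{r-1}\,tt^T\,e^{-t^TAt/2}\,\gamma_H\,d\hat\mu. \tag{4.3}$$
Equation (4.2) is the AMISE condition (2.3) with each $\psi_{\mathbf m}$ replaced by
$$\{n(n-1)\}^{-1}\sum_{i\ne j}(N_H*L_A)^{(\mathbf m)}(X_i-X_j).$$
Equation (4.3) has the same form with functionals of order $2r$. These use $A$ as their own pilot, so no further stage or reference density is needed.

The two equations say that $(H,A)$ is a stationary point of the *potential*
$$J(H,A)=R(K)v(H)+\delta\,v(A)-\int\gamma_H\ell_A\,d\hat\mu. \tag{4.4}$$
We call a global minimiser of $J$ a *principal solution*. If $X_i$ is replaced by $CX_i+c$ and $(H,A)$ by $(CHC^T,CAC^T)$, then $J$ is divided by $|\det C|$. The solutions, and the iteration below, are therefore affine equivariant.

Let $\omega(dt)=(2\pi)^{-d}(n-1)^{-1}dt$, so that $\hat\mu+\omega\ge0$. Put
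$$G=2K-K*K,\qquad c_1=R(K)+\frac{nG(0)}{n-1},\qquad c_2=\delta+\frac{nL(0)}{n-1}.$$
The *plug-in iteration* is
$$H_{k+1}=\operatorname*{argmin}_H\Big\{c_1v(H)+\frac14\int(t^THt)^2\chi_{H_k}\,(\ell_{A_k}d\hat\mu+d\omega)\Big\},$$
$$A_{k+1}=\operatorname*{argmin}_A\Big\{c_2v(A)+\frac1{2^r\Gamma(r+1)}\int(t^TAt)^re^{-t^TA_kt/2}\,(\gamma_{H_{k+1}}d\hat\mu+d\omega)\Big\}.$$
The measures in parentheses have positive densities away from the origin. Each objective is therefore strictly convex and has a unique minimiser in $\mathcal F$. The first step is an ordinary AMISE minimisation, to which the Newton method of Wand (1992) applies. For integer $r$, both steps use only finitely many sums of derivatives of normal densities and their scale mixtures.

**Theorem 1.** *There are $c_0>0$ and $n_0$, depending only on $d$ and $r$, with the following property. Let $n\ge n_0$, and suppose that no hyperplane through the origin contains more than $c_0n$ of the differences $X_i-X_j$, $i\ne j$. Then $J$ attains a negative minimum. It never increases along the plug-in iteration. If $J(H_0,A_0)<0$, the iterates converge to a solution of (4.2) and (4.3).*

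The hypothesis holds almost surely once $c_0n\ge d(d-1)$. Indeed, any $d$ differences whose index pairs form a forest are almost surely linearly independent. A graph containing no such forest has at most $d(d-1)/2$ edges.

*Proof.* Put $B=H+A$. In coordinates where $B=I$, the function $\gamma_H\ell_A$ and its gradient are $\lesssim e^{-|t|^2/4}$. Hence
$$|G_H*L_A(x)|\le C_1|B|^{-1/2}(1+|B^{-1/2}x|)^{-1}.$$
Fix $\eta>0$ and suppose $J(H,A)\le-\eta$. Then $|B|$ is bounded above. Since $|H|\le|B|$, we also have
$$\sum_{i\ne j}\{1+|B^{-1/2}(X_i-X_j)|\}^{-1}\ge(n-1)R(K)/C_1.$$
Take $c_0=R(K)/(2C_1)$. Suppose the smallest eigenvalue of $B$ tends to zero along a sequence, with eigenvector tending to $e$. Only differences orthogonal to $e$ contribute to the limit of the sum, which is a contradiction.

So $B$ stays in a compact subset of $\mathcal F$. Then $v(H)$ and $v(A)$ are bounded, and $\{J\le-\eta\}$ is compact. As $u\to\infty$,
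$$u^{d/2}J(uI,uI)\to\{R(K)+\delta\}/n-G*L(0),$$
which is negative for large $n$. A negative minimum is therefore attained.

The derivative of $-\gamma(q)$ with respect to $q^2$ is $\chi(q)/4$. The derivative of $-\ell(q)$ with respect to $q^r$ is $e^{-q/2}/\{2^r\Gamma(r+1)\}$. Both decrease, so in these variables $-\gamma$ and $-\ell$ lie below their tangents. Moreover,
$$J=c_1v(H)-\!\int\!\gamma_H(\ell_Ad\hat\mu+d\omega)+\delta v(A)=c_2v(A)-\!\int\!\ell_A(\gamma_Hd\hat\mu+d\omega)+R(K)v(H).$$
Up to a constant, each objective in the iteration therefore majorises $J$ in the matrix being updated and touches it at the current value. So $J$ does not increase. This is the majorisation principle surveyed by Hunter and Lange (2004).

If $J(H_0,A_0)<0$, the points $z_k=(H_k,A_k)$ and $(H_{k+1},A_k)$ stay in a compact convex subset of $\mathcal F^2$. There the objectives are uniformly strongly convex, and they and $J$ have bounded Hessians. Each objective has the same gradient as $J$ at the point of contact. Hence, for constants depending on the sample and the start,
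$$J(z_k)-J(z_{k+1})\ge c\|z_{k+1}-z_k\|^2,\qquad\|\nabla J(z_{k+1})\|\le C\|z_{k+1}-z_k\|.$$
The function $J$ is real analytic. A relatively compact sequence satisfying these two inequalities for an analytic function converges to a stationary point (Attouch, Bolte and Svaiter, 2013, Theorem 2.9). ∎

When the iteration is *started from a bandwidth matrix* $H_0$, we take $A_0=\kappa H_0$ with $\kappa=\delta^{2/(2r+d)}$.

## 5. Theoretical Performance

We begin with no assumption beyond $R(f)<\infty$. Put
$$Q(H,A)=R(K)v(H)+\delta v(A)+\int(1-\gamma_H\ell_A)\,d\mu\ \ge\ M(H),\qquad\epsilon_n=\Lambda n^{-d/(4d+16)}.$$

**Lemma 2.** *There is a random variable $Z$ such that, with high probability, for all $H,A\in\mathcal F$,*
$$|J(H,A)+Z-Q(H,A)|\lesssim\epsilon_nQ(H,A),\qquad|\mathrm{ISE}(H)-M(H)|\lesssim\epsilon_nM(H).$$
*The constants do not depend on $f$. Also $E\{Z-R(f)\}^2\le4\|f\|_\infty^2/n$.*

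*Proof.* Choose $(H_*,A_*)$ with $Q(H_*,A_*)\le2\inf Q$. Put $m_*=\gamma_{H_*}\ell_{A_*}$ and $Z=R(f)+2(P_n-P)u_{m_*}$. The moment bound follows from (3.2). By (3.1),
$$J+Z-Q=-2(P_n-P)u_m-U(\gamma_H\ell_A),\qquad m=\gamma_H\ell_A-m_*.$$
Lemma 1 with $B=H$, together with (2.2), gives $|U(\gamma_H\ell_A)|\lesssim\Lambda n^{-d/(2d+8)}Q$.

Fix $\rho\ge\inf Q$ and consider the pairs with $Q\le\rho$. For them $\int|m|\,d\mu\le3\rho$ and $\int|m|\,dt\lesssim n\rho$. So (3.2) gives
$$\|u_m\|_2^2\lesssim\rho,\qquad\|u_m\|_\infty\lesssim n^{1/2}\rho. \tag{5.1}$$
Since $\int u^2f\le R(f)^{1/2}\|u\|_2\|u\|_\infty$, the right side of (3.3) is
$$\lesssim\Lambda\rho\big[\{R(f)/(n\rho)\}^{1/4}+n^{-1/2}\big]\lesssim\epsilon_n\rho.$$

The functions $\gamma_H$ and $\ell_A$ are bounded monotone functions of quadratic forms, so they form Vapnik–Chervonenkis subgraph classes. The multipliers $m$ under consideration therefore have a net of size $n^C$ and radius $n^{-4}R(f)$ in $L^1(\mu)$. By (3.2) and (2.2), passing to the net changes $u_m$ by $\lesssim\rho/n$ in supremum norm. Thus $|(P_n-P)u_m|\lesssim\epsilon_n\rho$ for all these pairs, with high probability.

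Apply this to the $O(\log n)$ dyadic values of $\rho$ up to $2n^3R(f)$. If $Q>n^3R(f)$, then (3.2) directly gives $\|u_m\|_\infty\lesssim\{nQR(f)\}^{1/2}\le Q/n$. This proves the first bound.

For the second, let $k(t)=e^{-t^THt/2}$. Expanding the square,
$$\mathrm{ISE}(H)=n^{-2}\sum_i\|K_H(\cdot-X_i)-K_H*f\|_2^2+\frac{n-1}nU(k^2)-2(P_n-P)u_{k(1-k)}+\int(1-\gamma_H)\,d\mu.$$
The first term is $R(K)v(H)+O[\{R(f)v(H)/n\}^{1/2}+R(f)/n]$. Its remainder is controlled by (2.2), and the second term by Lemma 1.

If $M(H)\le\rho$, the multiplier $m=k(1-k)$ has $\int|m|\,dt\lesssim n\rho$. It also satisfies (5.1), because $u_m=K_H*(f-K_H*f)$ and $\|f-K_H*f\|_2^2\le\rho$. The net argument above then handles the third term. ∎

**Theorem 2.** *There are constants $c,C>0$, depending only on $d,r,a$, such that the following holds for every square integrable density with probability at least $1-Ce^{-c\log^2n}$. For all $H_0,H,A\in\mathcal F$ with $J(H,A)\le J(H_0,\kappa H_0)$,*
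$$\max\Big\{\frac{\mathrm{ISE}(H)}{\mathrm{ISE}(H_0)},\ \frac{\mathrm{MISE}(H)}{\mathrm{MISE}(H_0)}\Big\}\le1+C\big(\epsilon_n+n^{-2ra/(2r+d)}\big). \tag{5.2}$$
*In particular, (5.2) holds for every iterate started from any data-dependent $H_0$. For a principal solution it holds with the denominators replaced by their infima over $\mathcal F$.*

*Proof.* We have $\gamma(q)\{1-\ell(\kappa q)\}\lesssim\kappa^rq^re^{-q/2}\lesssim\kappa^r\{1-\gamma(q)\}$, and $\delta\kappa^{-d/2}=\kappa^r$. Hence
$$Q(H_0,\kappa H_0)\le(1+C\kappa^r)M(H_0).$$
By Lemma 2, $M(H)\le Q(H,A)\le(1+C\epsilon_n)Q(H_0,\kappa H_0)$. Lemma 2 and (2.2) convert $M$ into ISE and MISE. Small $n$ is absorbed into the constants. ∎

The remaining results do not require a global minimiser. They concern all solutions with $J\le-\eta$ for a fixed $\eta>0$. Put
$$h=n^{-1/(d+4)},\qquad g=(\delta/n)^{1/(2r+d)}.$$
By (4.1), each of the following grows as a positive power of $n$:
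$$ng^{2r+d/2},\qquad ng^{d+8},\qquad n^{-1/2}g^{4-2r},\qquad n^{1/2}\delta,\qquad g/h. \tag{5.3}$$

**Lemma 3.** *Fix $b,\eta>0$ and consider densities with $f\le b$ and $\mu\{|t|>b\}\le\eta/4$. Uniformly over them, with probability tending to one, every solution with $J\le-\eta$ has $\|H\|+\|A\|\lesssim1$ and satisfies, uniformly over unit vectors $e$,*
$$\begin{aligned}S_1(e)&:=\int(e^TH^{1/2}t)^2\,|\gamma'_H|\,\ell_A\,d\mu=\{\tfrac12+o(1)\}R(K)v(H),\\ S_2(e)&:=\int(e^TA^{1/2}t)^2\,|\ell'_A|\,\gamma_H\,d\mu=\{\tfrac12+o(1)\}\,\delta\,v(A).\end{aligned} \tag{5.4}$$
*Moreover $S_1(e)\gtrsim\|H\|^2$ and $S_2(e)\gtrsim\|A\|^r$.*

*Proof.* By Lemma 2 we may assume that $J\le-\eta$ implies $Q\le R(f)-\eta/2$. Then $v(H)+\delta v(A)\lesssim1$ and $\int_{|t|\le b}\gamma_H\ell_A\,d\mu\ge\eta/4$.

Since $\mu$ has density at most 1, this forces $\|H\|+\|A\|\lesssim1$. It also gives $\int_{|t|\le b}|e^Tt|^pd\mu\gtrsim1$ for each fixed $p$. Taking $e$ to be a leading eigenvector, we obtain $\max_eS_1(e)\gtrsim\|H\|^2$ and $\max_eS_2(e)\gtrsim\|A\|^r$.

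All eigenvalues of $H$ and $A$ are $\gtrsim n^{-4}$. On this range the integrands in (5.4) are Lipschitz in $(H,A,e)$ as elements of $L^1(dt)$, with constant $n^C$. A grid of polynomial size therefore extends (3.3) to all of them, with an additional error $n^{-2}$.

Equations (4.2) and (4.3) say that (5.4) holds exactly when $\mu$ is replaced by $\hat\mu$. Let $(v,\delta',S)$ stand for either $(v(H),R(K),\max S_1)$ or $(v(A),\delta,\max S_2)$, and put $D=\delta'v+S$. The corresponding integrand $m$ is bounded and nonnegative, with $\int m\,dt\lesssim nv$. Use (3.2), (3.3), (3.4) and Lemma 1 with $B=H/4$ or $B=A/4$. They give
$$\Big|\int m\,d(\hat\mu-\mu)\Big|\lesssim\Lambda\Big\{\Big(\frac{v+S}n\Big)^{1/2}+\frac{v+S}{n^{1/2}}\Big\}\lesssim\Lambda D\big\{(n\delta'D)^{-1/2}+(n^{1/2}\delta')^{-1}\big\}.$$

In the first case $D\gtrsim n^{-1}\|H\|^{-d/2}+\|H\|^2\gtrsim h^4$. In the second case $D\gtrsim g^{2r}$ in the same way, so $n\delta D\gtrsim(ng^{2r+d/2})^2$. By (5.3) the error is $o(D)$ in both cases. The equation for the maximising $e$ now shows that $D\asymp\delta'v$. This gives (5.4), and hence the lower bounds for every $e$. ∎

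For smooth $f$ let
$$F(\Theta)=R(K)|\Theta|^{-1/2}+\tfrac14\int(t^T\Theta t)^2d\mu,$$
and let $\Theta_f$ be its minimiser. Write $\mathcal H_f$ for the Hessian of $f$, and let $\zeta_\Theta(x)$ be the Hessian of the function $x\mapsto\operatorname{tr}\{\Theta\mathcal H_f(x)\}$. Regarding $\nabla^2F$ as an operator on symmetric matrices, define
$$\xi_f(x)=-\{\nabla^2F(\Theta_f)\}^{-1}\{\zeta_{\Theta_f}(x)-P\zeta_{\Theta_f}\}.$$

**Theorem 3.** *Fix $s>r$ and $b,\eta>0$. Consider densities with $f\le b$, $\int|t|^{2s}d\mu\le b$ and $R(f)\ge2\eta$. For large $n$, MISE has a unique minimiser $H_{\rm MISE}$. Uniformly over these densities, with probability tending to one, (4.2) and (4.3) have exactly one solution $(\hat H,\hat A)$ with $J\le-\eta$, and*
$$n^{2/(d+4)}(\hat H-H_{\rm MISE})=n^{-1}\sum_i\xi_f(X_i)+o_p(n^{-1/2}). \tag{5.5}$$
*For each such $f$, $n^{1/2}(H_{\rm MISE}^{-1}\hat H-I)$ is asymptotically normal with mean zero, and $\hat H$ attains the local asymptotic minimax bound for estimating $H_{\rm MISE}$.*

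*Proof. Location of the solutions.* The tail condition of Lemma 3 holds after enlarging $b$. Taking $e$ to be an eigenvector for the smallest eigenvalue gives
$$\|H\|^2\lesssim S_1(e)\lesssim\lambda_{\min}(H)\|H\|,\qquad\|A\|^r\lesssim S_2(e)\lesssim\lambda_{\min}(A)\|A\|^{r-1}.$$
With (5.4), this shows that $\Theta=h^{-2}H$ and $\Xi=g^{-2}A$ lie in the convex set $\mathcal C$ of matrices with eigenvalues in $[C^{-1},C]$. Since $\inf Q\to0$, Lemma 2 shows that a principal solution has $J\le-\eta$ with probability tending to one.

Also $\mathrm{MISE}(H)\gtrsim v(H)+\min(1,\|H\|^2)$ and $\mathrm{MISE}(h^2I)\lesssim h^4$. After enlarging $\mathcal C$, the minimisers of $F_n(\Theta)=h^{-4}\mathrm{MISE}(h^2\Theta)$ lie in its interior. By (2.1), $F_n-F\to0$ in $C^2(\mathcal C)$ uniformly over the class, and $F$ is uniformly strongly convex there. So $F_n$ has a unique minimiser $\Theta_n$, and $\Theta_n-\Theta_f\to0$.

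*Fluctuations.* Let $m$ be a first or second derivative of $\gamma_H\ell_A$ with respect to $(\Theta,\Xi)\in\mathcal C^2$. The grid argument of Lemma 3 makes the following bounds uniform on $\mathcal C^2$.

Suppose first that $m$ involves a derivative in $\Theta$. Then $|m|\lesssim h^4|t|^4e^{-cg^2|t|^2}$, and $\|m\,e^{t^TAt/8}\|_*\lesssim(h/g)^4$ by (3.4). Hence $\|u_m\|_2\lesssim h^4$ and $\|u_m\|_\infty\lesssim h^4g^{-d/2}$. Lemma 1, (3.3) and (5.3) give
$$|U(m)|\lesssim\Lambda h^4g^{-4-d/2}n^{-1}=o(h^4n^{-1/2}),\qquad|(P_n-P)u_m|\lesssim\Lambda h^4n^{-1/2}. \tag{5.6}$$
If $m$ involves derivatives in $\Xi$ only, then $\int|m|\,d\mu\lesssim g^{2r}$, $\int|m|\,dt\lesssim g^{-d}$ and $\|m\,e^{t^TAt/8}\|_*\lesssim1$. In this case
$$|U(m)|+|(P_n-P)u_m|\lesssim\Lambda(g^{-d/2}n^{-1}+g^rn^{-1/2})=o(g^{2r}). \tag{5.7}$$
We also need the bias bound
$$\int|t|^4\min(1,g|t|)^{2r}d\mu\lesssim g^{2r-4}=o(n^{-1/2}). \tag{5.8}$$

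*Uniqueness.* The first two terms of $J$ are $h^4R(K)|\Theta|^{-1/2}$ and $g^{2r}|\Xi|^{-1/2}$. The functions $-\gamma''$ and $-\ell''$ are positive for small positive arguments. So, apart from fluctuations, negative contributions to the two diagonal blocks of the Hessian of $J$ come only from $|t|\gtrsim1/h$ and $|t|\gtrsim1/g$ respectively. These are $O(h^{2s})$ and $O(g^{2s})$.

By (5.6) and (5.7), the diagonal blocks therefore have smallest eigenvalues $\gtrsim h^4$ and $\gtrsim g^{2r}$. By (5.6) and (5.8), the mixed block is $O(\Lambda h^4n^{-1/2})=o(h^2g^r)$. Thus $J$ is strictly convex on $\mathcal C^2$ and has at most one stationary point there.

*Expansion.* We have
$$h^{-4}\nabla_\Theta J=-\tfrac12R(K)|\Theta|^{-1/2}\Theta^{-1}+\tfrac12\int(t^T\Theta t)\,tt^T\chi_H\ell_A\,d\hat\mu.$$
For a quartic monomial $p$, put $m=p\chi_H\ell_A$ and $m_0=p\,1\{|t|\le1/g\}$. Then $|m-m_0|\lesssim|t|^4\min(1,g|t|)^2$. It follows that
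$$\|u_{m-m_0}\|_2^2\lesssim g^{\min(4,\,2s-8)},$$
while $\|u_{m-m_0}\|_\infty\lesssim g^{-d/2}$ as before. By (3.3), $(P_n-P)u_{m-m_0}=o_p(n^{-1/2})$ uniformly on $\mathcal C^2$.

The nonrandom function $u_{m_0}$ converges in $L^2$, uniformly over the class, to the corresponding fourth derivative of $f$. By Chebyshev's inequality it may be replaced by that derivative. The last term of MISE in (2.1) contributes $O(n^{-1}h^{-2})=o(n^{-1/2})$ to $\nabla F_n$. Together with (5.6) and (5.8), this gives, uniformly on $\mathcal C^2$,
$$h^{-4}\nabla_\Theta J=\nabla F_n(\Theta)+(P_n-P)\zeta_\Theta+o_p(n^{-1/2}).$$
The left side vanishes at the solution. Strong convexity gives $h^{-2}\hat H-\Theta_n=O_p(n^{-1/2})$, and a Taylor expansion about $\Theta_n$ gives (5.5).

*Efficiency.* Let $w=w_0-Pw_0$, where $w_0$ is smooth with compact support, and put $f_n=f(1+n^{-1/2}w)$. These densities lie in a slightly larger class of the same kind. By (2.1) and dominated convergence, replacing $f$ by $f_n$ changes $\nabla F_n(\Theta)$ by $n^{-1/2}P(\zeta_\Theta w)+o(n^{-1/2})$, uniformly on $\mathcal C$. Hence
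$$n^{1/2}\{\Theta_n(f_n)-\Theta_n(f)\}\to P(\xi_fw).$$
Such $w$ are dense among the mean zero functions in $L^2(P)$. So $\xi_f$ is the efficient influence function. The local asymptotic minimax bound is the risk of the centred normal law with the covariance of $\xi_f$ (van der Vaart and Wellner, 1996, Section 3.11). By (5.5), $\hat H$ has this limit law under every such sequence $f_n$. ∎

For any $s>4+d/4$ one can choose $r$ between $4+d/4$ and $s$. When $d=1$, this threshold is the one found by Bickel and Ritov (1988) for root-$n$ estimation of $\int(f'')^2$. In that case the relative error of $\hat H^{1/2}$ has asymptotic variance
$$\tfrac4{25}\,n^{-1}\operatorname{var}\{f^{(4)}(X_1)\}/R(f'')^2,$$
which is the bound of Fan and Marron (1992).

Theorem 3 has no moment condition. It holds uniformly over mixtures of two fixed normal shapes at any separation, which is the situation in which the normal reference oversmoothed in the study of Wand and Jones (1994).

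## 6. Performance for Non-smooth Densities

When $f$ has jumps or kinks, $\int|t|^4d\mu$ is infinite and the AMISE formula has no meaning. Theorem 2 covers the principal solution in this case. We now show that, under a tail condition on $\mu$, global minimisation is again unnecessary.

Put $\tau(\lambda)=\mu\{|t|^2>1/\lambda\}$. We say that $f$ has a *regularly varying spectrum* of index $\alpha\in(0,2)$ if, as $\lambda\to0$, the measures $\mu_\lambda=\mu(\lambda^{-1/2}\,\cdot)/\tau(\lambda)$ converge weakly, outside every ball about the origin, to a measure $\nu$ of the following form. In polar coordinates,
$$\nu(d\rho,d\theta)=2\alpha\rho^{-2\alpha-1}d\rho\,\sigma(d\theta),$$
where $\sigma$ is a probability measure on the sphere that is not supported by a hyperplane.

Examples with $\alpha=1/2$ are the uniform densities on a ball or a cube, and a product of exponential densities. A product of Laplace densities has $\alpha=3/2$. Affine images of these also qualify. For the products, $\mu$ is proportional to the law of a vector with independent, identically distributed, regularly varying coordinates. For the ball, $\mu$ is radial and the claim follows from the asymptotics of Bessel functions.

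**Theorem 4.** *Let $f$ be a fixed bounded density with a regularly varying spectrum, and let $\eta>0$. Uniformly over all solutions with $J\le-\eta$,*
$$\frac{\mathrm{MISE}(H)}{\inf_{\mathcal F}\mathrm{MISE}}\to1\quad\text{and}\quad\frac{\mathrm{ISE}(H)}{\inf_{\mathcal F}\mathrm{ISE}}\to1\quad\text{in probability.}$$

*Proof.* Constants may now depend on $f$. By Lemmas 2 and 3, it suffices to prove $M(H)/\inf M\to1$ for any bounded deterministic sequence $(H,A)$ satisfying (5.4). We pass to subsequences freely.

The function $\tau$ is regularly varying at zero with index $\alpha<2$. Karamata's theorem gives
$$\int\min(1,\lambda|t|^2)^2d\mu\asymp\tau(\lambda)$$
for bounded $\lambda$. It also shows that $\int w_\lambda\,d\mu_\lambda\to\int w\,d\nu$ whenever continuous functions $w_\lambda$ converge locally uniformly to $w$ and $|w_\lambda|\lesssim\min(1,|t|^4)$.

Put $\lambda=\|H\|+\|A\|$. Let $B$ be either $H$ or $A$, and let $S$ be the corresponding integral in (5.4). If $e$ is an eigenvector for $\lambda_{\min}(B)$, the integrand of $S(e)$ is
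$$\lesssim\min\{1,\lambda_{\min}(B)|t|^2\}\,\min(1,\lambda|t|^2).$$
By the Cauchy–Schwarz inequality,
$$S(e)\lesssim\{\tau(\lambda_{\min}(B))\,\tau(\lambda)\}^{1/2}\le\tau(\lambda). \tag{6.1}$$

Suppose that $\|B\|\gtrsim\lambda$, and let $e$ be a leading eigenvector. Then $S(e)\gtrsim\tau(\lambda)$. When $\lambda\to0$, this follows from the convergence above, since $\sigma$ is not supported by a hyperplane. Otherwise it follows from Lemma 3. By (5.4), all directions have asymptotically the same $S(e)$. So (6.1) gives $\tau(\lambda_{\min}(B))\gtrsim\tau(\lambda)$, and hence $\lambda_{\min}(B)\gtrsim\lambda$.

If $\|A\|\gtrsim\lambda$ along a subsequence, this argument and (5.4) give $\delta n^{-1}\lambda^{-d/2}\gtrsim\tau(\lambda)$. But (5.4) and (6.1) also give
$$n^{-1}\lambda^{-d/2}\le v(H)\lesssim\tau(\lambda),$$
which contradicts $\delta\to0$. Thus $A/\lambda\to0$. Applying the argument to $H$ shows that its eigenvalues are all $\asymp\lambda$ and that $n^{-1}\lambda^{-d/2}\asymp\tau(\lambda)$. In particular $\lambda\to0$.

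We may now assume that $H/\lambda\to\Theta_0\in\mathcal F$ and $n^{-1}\lambda^{-d/2}/\tau(\lambda)\to c\in(0,\infty)$. Locally uniformly in $\Theta$,
$$\frac{M(\lambda\Theta)}{\tau(\lambda)}\to F_\alpha(\Theta)=cR(K)|\Theta|^{-1/2}+\int(1-\gamma_\Theta)\,d\nu.$$
The last integral is a positive multiple of $\int(\theta^T\Theta\theta)^\alpha\sigma(d\theta)$. The limit of the first line of (5.4) says that $\nabla F_\alpha(\Theta_0)=0$.

Every point of $\mathcal F$ lies on a curve $u\mapsto\Theta_0^{1/2}e^{uY}\Theta_0^{1/2}$ with $Y$ symmetric. Along such a curve, both $|\Theta|^{-1/2}$ and $(\theta^T\Theta\theta)^\alpha$ are log-convex in $u$. So $\Theta_0$ minimises $F_\alpha$.

Finally, let $H'$ be any sequence with $M(H')\le M(H)$. The variance term gives $|H'|\gtrsim\lambda^d$. The bias term is $\gtrsim\tau\{\min(1,\|H'\|)\}$, again by the convergence above and the condition on $\sigma$. Hence $\|H'\|\lesssim\lambda$. Thus $H'/\lambda$ is relatively compact in $\mathcal F$, and $\liminf M(H')/\tau(\lambda)\ge F_\alpha(\Theta_0)$. ∎

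The restriction $J\le-\eta$ in Theorems 3 and 4 is met by the usual starting matrices.

**Corollary.** *Fix a density covered by Theorem 3 or Theorem 4. Let $H_0$ be any selector with $\|H_0\|=O_p(1)$ and $n|H_0|^{1/2}\to\infty$ in probability. With probability tending to one, the plug-in iteration started from $H_0$ converges, and its limit satisfies the conclusion of that theorem.*

*Proof.* By Lemma 2,
$$J(H_0,\kappa H_0)=-\int\gamma_{H_0}\ell_{\kappa H_0}\,d\mu+o_p(1),$$
and the integral is bounded away from zero in probability. So the limiting probability that the start has $J\le-\eta$ is arbitrarily close to one for small $\eta$. On that event Theorem 1 gives convergence to a solution with $J\le-\eta$. ∎

The identity matrix is one such start. The normal scale rule is another when $f$ has finite variance.

## 7. Conclusion

The solve-the-equation approach extends to full bandwidth matrices once the pilot is treated as a second unknown. A normal reference then serves at most as a starting value. For the smooth densities of Theorem 3, with probability tending to one, the limit does not depend on it at all. The relative rate is $n^{-1/2}$ in every dimension, so the disadvantage of plug-in against cross-validation for $d>4$ disappears. Theorem 2 shows that this stability costs nothing to first order at any square integrable density.

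The results are for the Gaussian kernel and fixed $d$. Optimality for an arbitrary density is proved for the principal solution, which requires global minimisation of a nonconvex function. From an arbitrary start, Theorem 2 guarantees only that the iteration does essentially no harm. We do not claim that the remainder in (5.2) is sharp, and we have not bounded the number of iterations. Finite sample performance, including the choice of $r$ and $\delta$, remains to be studied by simulation.

## References

Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, **137**, 91–129.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, **50**, 381–393.

Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion. *Ann. Statist.*, **38**, 2916–2957.

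Chacón, J. E. and Duong, T. (2010). Multivariate plug-in bandwidth selection with unconstrained pilot bandwidth matrices. *Test*, **19**, 375–398.

Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.*, **19**, 1883–1905.

Chiu, S.-T. (1992). An automatic bandwidth selector for kernel density estimation. *Biometrika*, **79**, 771–782.

Engel, J., Herrmann, E. and Gasser, T. (1994). An iterative bandwidth selector for kernel estimation of densities and their derivatives. *J. Nonpar. Statist.*, **4**, 21–34.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.*, **20**, 2057–2070.

Hall, P., Marron, J. S. and Park, B. U. (1992). Smoothed cross-validation. *Probab. Theory Rel. Fields*, **92**, 1–20.

Horová, I., Koláček, J. and Vopatová, K. (2013). Full bandwidth matrix selectors for gradient kernel density estimate. *Comput. Statist. Data Anal.*, **57**, 364–376.

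Hunter, D. R. and Lange, K. (2004). A tutorial on MM algorithms. *Amer. Statist.*, **58**, 30–37.

Jones, M. C. and Kappenman, R. F. (1992). On a class of kernel density estimate bandwidth selectors. *Scand. J. Statist.*, **19**, 337–349.

Jones, M. C., Marron, J. S. and Park, B. U. (1991). A simple root n bandwidth selector. *Ann. Statist.*, **19**, 1919–1932.

Kabgani, A. and Lotfian, E. (2026). Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

Loader, C. R. (1999). Bandwidth selection: classical or plug-in? *Ann. Statist.*, **27**, 415–438.

Major, P. (2006). An estimate on the supremum of a nice class of stochastic integrals and U-statistics. *Probab. Theory Rel. Fields*, **134**, 489–537.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.*, **15**, 780–799.

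Scott, D. W., Tapia, R. A. and Thompson, J. R. (1977). Kernel density estimation revisited. *Nonlinear Anal.*, **1**, 339–372.

Sheather, S. J. and Jones, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *J. Roy. Statist. Soc. Ser. B*, **53**, 683–690.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Varet, S., Lacour, C., Massart, P. and Rivoirard, V. (2019). Numerical performance of penalized comparison to overfitting for multivariate kernel density estimation. arXiv:1902.01075.

Wand, M. P. (1992). Error analysis for general multivariate kernel estimators. *J. Nonpar. Statist.*, **2**, 1–15.

Wand, M. P. and Jones, M. C. (1994). Multivariate plug-in bandwidth selection. *Comput. Statist.*, **9**, 97–116.

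Wand, M. P. and Schucany, W. R. (1990). Gaussian-based kernels. *Canad. J. Statist.*, **18**, 197–204.

Wu, T.-J., Hsu, C.-Y., Chen, H.-Y. and Yu, H.-C. (2014). Root n estimates of vectors of integrated density partial derivative functionals. *Ann. Inst. Statist. Math.*, **66**, 865–895.

Wu, T.-J. and Tsai, M.-H. (2004). Root n bandwidths selectors in multivariate kernel density estimation. *Probab. Theory Rel. Fields*, **129**, 537–558.
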